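# Optimal Size-Independent Complexity Certification of a Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many communication rounds must be reserved, before the problem data are seen, to solve a convex problem with linear coupling constraints over a network. We add one local rule to the Accelerated Distributed Augmented Lagrangian (ADAL) method: the penalty of each constraint follows the running maximum of its own multiplier. After $k$ iterations, every constraint is violated by $O(\log(kV(k))/k)$, where $V(k)$ is the size of a $k$-hop neighborhood, and the excess cost per constraint is $O(1/k)$. No bound on the optimal multipliers is needed, and they need not exist. On networks of subexponential growth, the iteration count is therefore independent of the number of agents. ADAL with a constant penalty has no such certificate, even on a three-dimensional grid. We prove that the rate is minimax optimal among all distributed methods, including those with unlimited computation and messages. We also determine exactly which families of pairwise-coupled networks admit a size-independent certificate. An application gives a predictive controller that uses one round per sampling instant.

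**Index Terms.** Augmented Lagrangian methods, computational complexity, locality, distributed model predictive control.

## I. Introduction

Real-time optimization over a network has a fixed communication budget. In model predictive control (MPC), for example, the agents must act when the sampling period ends. A useful complexity certificate should be computable at design time and should control each constraint, since a small average violation can hide a large one. It should also remain valid when agents are added or the horizon is extended.

Augmented Lagrangian (AL) decompositions are natural candidates, because they allow nonsmooth costs and arbitrary local constraints. The ADAL method [2] is one of them. Lee, Chatzipanagiotis and Zavlanos [1] proved an ergodic $O(1/k)$ rate for it, with constants that involve an optimal multiplier. To obtain an explicit count, they proposed a bound on that multiplier in terms of the Lipschitz constant of the cost and the singular values of the coupling matrix. That bound fails when local constraints are active (Section II-A). Certificates for quadratic MPC also rest on multiplier bounds [3], [4]. Without multipliers, accelerated penalty methods achieve $O(\epsilon^{-3/2})$ complexity [5]. Level-set methods [6] and recent parameter-free AL methods [7] adapt one global parameter, which requires network-wide coordination.

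Two other lines of work are close to this paper. Sherman's area-convexity method [8] and its refinements [9] solve $\ell_\infty$ regression with $m$ rows in $O(\epsilon^{-1}\log m)$ matrix-vector products. They weight a primal quadratic by the dual variable, and that idea underlies our penalty rule. They treat bilinear problems over a box and normalize the dual vector globally. Separately, local algorithms for packing, covering and max-min linear programs gather whole neighborhoods, solve them centrally, and average the solutions [10], [11]. Sensitivity-based locality results [12], [13] instead need curvature and conditioning assumptions.

This paper makes four contributions.

1) We give a variant of ADAL whose violation of each constraint is bounded in terms of the size of that constraint's neighborhood (Theorem 1). The problem need only be convex, bounded and feasible. Agents exchange the same vectors as in ADAL and do not need to know the network. On networks of polynomial growth, $O(\epsilon^{-1}\log(1/\epsilon))$ iterations suffice for any number of agents.

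2) We show that the new rule is needed. With any constant penalty, ADAL can leave a violation of constant size after arbitrarily many iterations (Proposition 2).

3) For every network with pairwise couplings, we characterize the best accuracy of any $k$-round method by a linear program, up to constant factors in accuracy and in $k$ (Theorem 2). We deduce that the minimax violation over networks of growth $V$ is $\Theta(\min\{1,\log V(k)/k\})$, for all regular growth functions that are at least quadratic (Theorem 3). The method of Theorem 1 attains it.

4) We obtain an infinite-horizon closed-loop guarantee for distributed MPC with general convex costs, using one ADAL round per sampling instant (Proposition 3).

## II. Accelerated Distributed AL with Local Penalties

We consider the problem

$$
\begin{aligned}
\min_{x}\quad &F(x):=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad &r_j(x):=\sum_{i\in\mathcal I_j}A_{ji}x_i-b_j=0,\quad j=1,\dots,M,\\
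&x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N .
\end{aligned}\tag{1}
$$

Each *block* $j$ is a group of rows of the coupling constraint $Ax=b$, and $\mathcal I_j\neq\emptyset$ is the set of agents that appear in it. The grouping is arbitrary. One block gives guarantees in the Euclidean norm, and one block per row gives guarantees in the maximum norm.

As in [1], $q$ is the largest number of agents that appear in a single row. Applying the Cauchy–Schwarz inequality row by row gives

$$
\Big\|\sum_{i\in\mathcal I_j}A_{ji}w_i\Big\|^2\le q\sum_{i\in\mathcal I_j}\|A_{ji}w_i\|^2\quad\text{for all }w.\tag{2}
$$

Two agents are *neighbors* if they appear in a common block. For a set $S$ of agents, the *restriction* $P_S$ of (1) keeps the agents in $S$ and the blocks $l$ with $\mathcal I_l\subseteq S$. Let $\mathcal N_j(k)$ be the set of agents within $k$ hops of $\mathcal I_j$. The *growth* at block $j$ is

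$$
V_j(k):=\text{the number of agents plus the number of blocks in }P_{\mathcal N_j(k)} .
$$

Always $V_j(k)\le N+M$. On a $d$-dimensional grid, $V_j(k)=O(k^d)$ regardless of $N$.

### A. Preliminaries: Multipliers Cannot Be Bounded a Priori

Theorem 3 of [1], in its arXiv version, asserts that $\|\lambda^*\|\le\sqrt N G/\tilde\sigma_{\min}(A)$. Here $G$ bounds the subgradients of the costs, and $\tilde\sigma_{\min}$ is the smallest nonzero singular value.

For a counterexample, take $\theta\in(0,1)$ and

$$
\mathcal X_1=\{(u,v):0\le v\le1,\ -1\le u\le\theta v\},\qquad \mathcal X_2=[\theta/2,1].
$$

Minimize $v$ subject to $u-x_2=0$. If the right-hand side is changed to $\beta$ with $|\beta|\le\theta/2$, the optimal value is $1/2+\beta/\theta$. The unique multiplier therefore has magnitude $1/\theta$, whereas the asserted bound equals $1$.

The example also shows what can be certified. Fix the parameters of ADAL and the number of iterations. The derivative in $u$ of the local AL is then bounded by a constant $C$ independent of $\theta$. If $C\theta<1$, every local solution has $v=0$, so the output costs $1/2$ *less* than the optimum. We therefore certify an upper bound on the cost together with a bound on the violation.

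### B. The Algorithm

The method keeps a multiplier $\mu_j$ and a penalty $\rho_j$ for each block.

> **Algorithm 1: ADAL with local penalties**
>
> Choose $\tau\in(0,1/q]$, $\rho_0>0$ and $x^0\in\mathcal X$. Set $\mu_j^0=0$ and $\rho_j^0=\rho_0$. For $k=0,1,\dots$:
>
> 1. With $\lambda_j^k=\mu_j^k-(1-\tau)\rho_j^kr_j(x^k)$, each agent $i$ computes
> $$\hat x_i^k\in\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\sum_{j:\,i\in\mathcal I_j}\Big[\langle\lambda_j^k,A_{ji}x_i\rangle+\frac{\rho_j^k}{2}\|r_j(x_i,x_{-i}^k)\|^2\Big].$$
> 2. Set $x^{k+1}=x^k+\tau(\hat x^k-x^k)$.
> 3. Set $\mu_j^{k+1}=\mu_j^k+\tau\rho_j^k\,r_j(\hat x^k)$.
> 4. Set $\rho_j^{k+1}=\max\{\rho_j^k,\ \tfrac12\|\mu_j^{k+1}\|\}$.
>
> The output after $k$ iterations is $\tilde x^k=\frac1k\sum_{p=0}^{k-1}\hat x^p$.

Local problems are solved exactly, with ties broken by a fixed rule that depends only on the local problem. Without Step 4, this is ADAL, and $\mu$ is the auxiliary multiplier $\bar\lambda$ of [1, Lemma 1]. Step 4 needs no communication, since each agent in $\mathcal I_j$ can keep its own copy of $\mu_j$ and $\rho_j$.

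Constraint-wise penalties are classical [14]. Penalties proportional to the multipliers occur in the exponential multiplier method [15], and running maxima are used as step sizes in [16].

### C. A Motivating Example: Distributed MPC

Consider $N$ subsystems with dynamics and constraints

$$
\xi_i^{t+1}=\sum_{l\in\mathcal C_i}(\Phi_{il}\xi_l^t+\Psi_{il}u_l^t)+w_i^t,\qquad z_i^t:=(\xi_i^t,u_i^t)\in\mathcal Z_i^t,\quad t\ge0.\tag{3}
$$

The sets $\mathcal Z_i^t$ are compact and convex, $\mathcal Z_i^0$ fixes the initial state, and $w$ is a known exogenous input. Stage $t$ of subsystem $i$ has a convex cost $\ell_i^t(z_i^t)$.

Regard each pair $(i,t)$ as an agent and each equation in (3) as a block. Then $q\le1+\max_i|\mathcal C_i|$. If at most $v(s)$ subsystems lie within $s$ hops of any subsystem in the undirected coupling graph, then

$$
V_j(k)\le 4(k+1)\,v(2k+1).
$$

For a platoon or a planar lattice, this is a polynomial in $k$ that involves neither $N$ nor the horizon.

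## III. Rate of Convergence

We use three assumptions.

- **(A1)** Each $\mathcal X_i$ is nonempty, compact and convex. Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and $\max_{\mathcal X_i}f_i-\min_{\mathcal X_i}f_i\le R$ for some $R>0$.
- **(A2)** Problem (1) is feasible.
- **(A3)** For every $j$ and all $x,y\in\mathcal X$, $\ \sum_{i\in\mathcal I_j}\|A_{ji}(x_i-y_i)\|^2\le1$.

Assumption (A3) only fixes units. It holds after each block is divided by a constant computed from the local sets of its agents. Every restriction $P_S$ inherits all three assumptions.

Let $F^*$ be the optimal value. Comparing $x$ with a feasible point and using (2) gives

$$
\|r_j(x)\|\le\sqrt q\qquad\text{for all }x\in\mathcal X.\tag{4}
$$

### A. Lemmas

For $x\in\mathcal X$, put $Q_j^k(x)=\sum_{i\in\mathcal I_j}\|A_{ji}(x_i^k-x_i)\|^2$, which lies in $[0,1]$. The first lemma is a blockwise form of [1, Lemma 2]. It holds for any positive penalties and is proved in the Appendix.

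**Lemma 1.** *For every $x\in\mathcal X$ and $k\ge0$,*

$$
\begin{aligned}
2\tau\big(F(\hat x^k)-F(x)\big)\le{}&\sum_j\Big[\rho_j^k\big(Q_j^k(x)-Q_j^{k+1}(x)\big)+\frac{\|\mu_j^k\|^2-\|\mu_j^{k+1}\|^2}{\rho_j^k}\Big]\\
&+2\tau\sum_j\big\langle\mu_j^k+\tau\rho_j^kr_j(x^k),\,r_j(x)\big\rangle .
\end{aligned}
$$

The key observation is that Step 4 *decreases* the merit function, by an amount proportional to the increase in the penalty.

**Lemma 2.** *Assume (A1)–(A3). For every feasible $x$ and $k\ge1$,*

$$
2\tau k\big(F(\tilde x^k)-F(x)\big)+3\sum_j(\rho_j^k-\rho_0)\le M\rho_0 .\tag{5}
$$

*Proof.* Define

$$
\phi^p=\sum_j\Big(\rho_j^pQ_j^p(x)+\frac{\|\mu_j^p\|^2}{\rho_j^p}\Big).
$$

Suppose that Step 4 raises a penalty from $\rho=\rho_j^p$ to $\rho'=\rho_j^{p+1}>\rho$. Write $\mu=\mu_j^{p+1}$ and $Q=Q_j^{p+1}(x)$. Then $\|\mu\|=2\rho'$ and $Q\le1$, so

$$
\Big(\rho'Q+\frac{\|\mu\|^2}{\rho'}\Big)-\Big(\rho Q+\frac{\|\mu\|^2}{\rho}\Big)
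=(\rho'-\rho)\Big(Q-\frac{4\rho'}{\rho}\Big)\le-3(\rho'-\rho).
$$

The inequality is trivial if $\rho'=\rho$. Since $r_j(x)=0$, Lemma 1 now gives

$$
2\tau\big(F(\hat x^p)-F(x)\big)+3\sum_j(\rho_j^{p+1}-\rho_j^p)\le\phi^p-\phi^{p+1}.
$$

Sum over $p<k$, and use $\phi^0\le M\rho_0$, $\phi^k\ge0$ and the convexity of $F$. ∎

Next, a persistent violation forces the penalty to grow exponentially.

**Lemma 3.** *Assume (A1)–(A3). For every $j$ and $k\ge1$,*

$$
\tau k\,\|r_j(\tilde x^k)\|\le2+\tfrac52\ln(\rho_j^k/\rho_0).
$$

*Proof.* We omit the index $j$ and put $\eta_p=\rho^{p+1}/\rho^p-1$. Step 4 ensures $\|\mu^p\|\le2\rho^p$ for all $p$. By (4) and $\tau\sqrt q\le1$, we have $\|\mu^{p+1}\|\le3\rho^p$. Hence $\eta_p\in[0,1/2]$.

Since $r$ is affine, Step 3 and summation by parts yield

$$
\tau k\,r(\tilde x^k)=\sum_{p<k}\frac{\mu^{p+1}-\mu^p}{\rho^p}
=\frac{\mu^k}{\rho^k}+\sum_{p<k}\eta_p\frac{\mu^{p+1}}{\rho^{p+1}} .
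$$

The norm of the right-hand side is at most $2+2\sum_{p<k}\eta_p$. On $[0,1/2]$, concavity gives $\ln(1+\eta)\ge2\ln(3/2)\,\eta\ge\frac45\eta$. Finally, $\sum_{p<k}\ln(1+\eta_p)=\ln(\rho^k/\rho_0)$. ∎

The last lemma uses the fact that no step involves a global quantity.

**Lemma 4.** *Suppose that $S$ contains all agents within $p+1$ hops of agent $i$. Then $\hat x_i^0,\dots,\hat x_i^p$ are the same for (1) and for $P_S$, when both runs use the same parameters and initial values. This also holds without Step 4.*

*Proof.* We use induction on $p$. Every block containing $i$ belongs to $P_S$, which settles $p=0$.

For $p\ge1$, the induction hypothesis applies to $i$ and to each of its neighbors. Their iterates $\hat x^0,\dots,\hat x^{p-1}$ therefore agree in the two runs. These determine their values of $x^p$, as well as $\mu_l^p$ and $\rho_l^p$ for every block $l$ containing $i$. Thus agent $i$ solves the same problem at iteration $p$. ∎

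### B. Primal Optimality and Feasibility

**Theorem 1.** *Assume (A1)–(A3). For every $k\ge1$, the output of Algorithm 1 lies in $\mathcal X$ and satisfies:*

*(a)* $\displaystyle F(\tilde x^k)-F^*\le\frac{M\rho_0}{2\tau k}$;

*(b) for every block $j$,*

$$
\|r_j(\tilde x^k)\|\le\frac1{\tau k}\Big[2+\frac52\ln\Big(V_j(k)\Big(1+\frac{\tau kR}{\rho_0}\Big)\Big)\Big].
$$

*Proof.* Part (a) is Lemma 2 with $x$ optimal, because penalties never decrease.

For (b), let $S=\mathcal N_j(k)$, and suppose that $P_S$ has $N'$ agents and $M'$ blocks. By Lemma 4, the agents in $\mathcal I_j$ compute the same first $k$ iterates in (1) and in $P_S$. Hence $\rho_j^k$ is the same in both runs.

Apply Lemma 2 to $P_S$. The cost difference in (5) is at least $-N'R$, and every term of the penalty sum is nonnegative. Therefore

$$
\frac{\rho_j^k}{\rho_0}\le1+\frac{M'}3+\frac{2\tau kRN'}{3\rho_0}\le(N'+M')\Big(1+\frac{\tau kR}{\rho_0}\Big).
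$$

Since $N'+M'=V_j(k)$, Lemma 3 completes the proof. ∎

The choice $\rho_0=R$ gives the rates in the abstract for all $k$ at once. Reducing $\rho_0$ improves the cost bound proportionally and changes the violation bound only through a logarithm.

## IV. Certification of Complexity

### A. Explicit Iteration Counts

**Proposition 1.** *Assume (A1)–(A3), and let $\epsilon,\delta\in(0,1]$. Choose $k$ such that*

$$
\epsilon k\ge3q\Big(1+\ln\frac{\max_jV_j(k)}{\delta}\Big),\tag{6}
$$

*and set $\tau=1/q$ and $\rho_0=2\delta Rk/q$. Then*

$$
\max_j\|r_j(\tilde x^k)\|\le\epsilon,\qquad F(\tilde x^k)\le F^*+\delta RM .
$$

*On any network, (6) holds for*

$$
k=\Big\lceil\frac{3q}{\epsilon}\Big(1+\ln\frac{N+M}{\delta}\Big)\Big\rceil .
$$

*If $V_j(s)\le Cs^d$ for all $j$ and $s\ge1$, with $d\ge1$, it holds for*

$$
k=\Big\lceil\frac{6q}{\epsilon}\Big(\ln\frac C\delta+d\ln\frac{6qd}{\epsilon}\Big)\Big\rceil .\tag{7}
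$$

*Proof.* The cost bound is Theorem 1(a). Since $\tau kR/\rho_0=1/(2\delta)$ and $V_j(k)\ge2$, the bracket in Theorem 1(b) is at most

$$
2+\tfrac52\ln\tfrac32+\tfrac52\ln\frac{V_j(k)}\delta\le3\Big(1+\ln\frac{V_j(k)}\delta\Big).
$$

This proves the violation bound. The first count follows from $V_j(k)\le N+M$. For (7), put $a=3q/\epsilon$ and substitute $\ln k\le k/(2ad)+\ln(2ad)-1$ into (6). ∎

More generally, (6) has a solution independent of $N$ on any family of networks with bounded $q$ and uniformly subexponential growth.

To recover the setting of [1], use a single block and divide it by $\sigma_{\max}(A)D_{\mathcal X}$, where $D_{\mathcal X}$ is the diameter of $\mathcal X$. Take $R=GD_{\mathcal X}$. For $\epsilon\le\min\{G,\sigma_{\max}(A)\}D_{\mathcal X}$, Proposition 1 gives $F(\tilde x^k)-F^*\le\epsilon$ and $\|A\tilde x^k-b\|\le\epsilon$ after

$$
k=\Big\lceil\frac{3q\,\sigma_{\max}(A)D_{\mathcal X}}{\epsilon}\Big(1+\ln\frac{(N+1)GD_{\mathcal X}}{\epsilon}\Big)\Big\rceil
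$$

iterations. This is a valid replacement for the count in [1, Proposition 2], with a one-sided cost bound. It contains no smallest singular value, and $G$ enters only logarithmically.

### B. Constant Penalties

Step 4 matters even when zero is an optimal multiplier. The obstruction resembles the spikes seen in harmonic interpolation on graphs [17].

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. For every $k$, there are a problem on a three-dimensional grid, with $F=0$ and satisfying (A1)–(A3), and a starting point such that Algorithm 1 without Step 4 has*

$$
\max_j|r_j(\tilde x^k)|\ge c_0
$$

*for every penalty $\rho>0$ and every $\tau\in(0,1/2]$.*

*Proof.* The agents are the points of $\{-n,\dots,n\}^3$, where $n>k$. The origin has local set $\{0\}$, and all other agents have $[0,1]$. Each grid edge $\{i,l\}$ carries the constraint $(x_i-x_l)/\sqrt2=0$. Let $x_i^0=1$ except at the origin.

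Apply Lemma 1 with $x=x^0$. Only the six edges at the origin have $r_j(x^0)\ne0$. All residuals are at most $1/\sqrt2$ in magnitude, so $|\mu_j^p|\le\tau\rho p/\sqrt2$. Summing over $p<k$ gives

$$
\frac{\|\mu^k\|^2}{\rho}\le2\tau\sum_{p<k}3\tau\rho(p+1)\le6\tau^2\rho k^2 .
$$

With a constant penalty, $\mu^k=\tau\rho k\,r(\tilde x^k)$. Hence $\sum_jr_j(\tilde x^k)^2\le6$.

Put $g=1-\tilde x^k$. On the restriction that omits the origin, the all-ones point is stationary. By Lemma 4, $g$ therefore vanishes more than $k$ hops from the origin. Extend $g$ by zero to $\mathbb Z^3$.

The discrete Sobolev inequality [18] states that every finitely supported $g$ on $\mathbb Z^3$ satisfies

$$
\|g\|_6\le C_S\Big(\sum_{\{i,l\}}(g_i-g_l)^2\Big)^{1/2},
$$

where the sum is over grid edges and $C_S$ is an absolute constant. Thus $\|g\|_6\le C_S\sqrt{12}$.

Let $\epsilon=\max_j|r_j(\tilde x^k)|$. Since $g_0=1$, we have $\epsilon>0$, and $g\ge1/2$ within $s=1/(2\sqrt2\epsilon)$ hops of the origin. This ball has at least $(s/3)^3$ points. Hence $\frac12(6\sqrt2\epsilon)^{-1/2}\le C_S\sqrt{12}$, which bounds $\epsilon$ below by an absolute constant. ∎

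With Step 4, the violation on the same problems is $O(\log k/k)$.

### C. Lower Bounds for All Distributed Methods

Let $\mathcal G$ be a finite connected graph with at least one edge. Consider problems whose agents are the vertices of $\mathcal G$ and which have one block per edge, so that $q\le2$.

A *$k$-round method* knows $\mathcal G$ and may be randomized. Each agent $v$ outputs a point of $\mathcal X_v$. The only restriction is that the law of this output depends only on the data of agents within $k$ hops of $v$. Algorithm 1 with $k$ iterations is such a method.

Define

$$
\epsilon_{\mathcal G}(k)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \max_e\ \mathbb E\|r_e(x)\|,
$$

where the problems satisfy (A1)–(A3). No requirement is placed on the cost.

Let $\mathcal S_k$ consist of the nonempty vertex sets of diameter at most $k$, with distances measured in $\mathcal G$. Let $\partial S$ be the set of edges with exactly one endpoint in $S$. Define

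$$
h_{\mathcal G}(k)=\min\Big\{h:\ y\in\mathbb R_+^{\mathcal S_k},\ \sum_{S\ni v}y_S=1\ \ \forall v,\ \sum_{S:\,e\in\partial S}y_S\le h\ \ \forall e\Big\}.\tag{8}
$$

Write $a(S)=\sum_{v\in S}a_v$, and similarly for $c$. Linear programming duality gives

$$
h_{\mathcal G}(k)=\max\Big\{\sum_va_v:\ c\ge0,\ \sum_ec_e=1,\ a(S)\le c(\partial S)\ \ \forall S\in\mathcal S_k\Big\}.\tag{9}
$$

Closely related dual programs appear in coarse geometry [19]. The upper bound below uses the averaging idea of [10], [11]. The lower bound uses indistinguishable neighborhoods, as those papers do.

**Theorem 2.** *For every $\mathcal G$ and $k\ge1$,*

$$
\frac{h_{\mathcal G}(2k+1)}{\sqrt8}\le\epsilon_{\mathcal G}(k)\le\frac{h_{\mathcal G}(k)}{\sqrt2}.
$$

*The upper bound is achieved by a deterministic method with $F(x)\le F^*$.*

*Proof. Upper bound.* Let $y$ solve (8), and let $x^*$ solve (1). Agent $v$ can see all data of each $S\in\mathcal S_k$ containing it. It computes an optimal solution $x^S$ of $P_S$, using a common tie-breaking rule, and outputs $x_v=\sum_{S\ni v}y_Sx_v^S$. By convexity,

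$$
F(x)\le\sum_Sy_S\sum_{v\in S}f_v(x_v^S)\le\sum_Sy_S\sum_{v\in S}f_v(x_v^*)=F^* .
$$

For an edge $e=\{u,v\}$,

$$
r_e(x)=\sum_{i\in e}\sum_{S\ni i}y_SA_{ei}(x_i^S-x_i^*).
$$

Sets containing both endpoints contribute zero. The sets containing only $u$ have the same total weight as those containing only $v$, and this weight is at most $h_{\mathcal G}(k)/2$. By (A3), the diameters of $A_{eu}\mathcal X_u$ and $A_{ev}\mathcal X_v$ sum to at most $\sqrt2$. The upper bound follows.

*Lower bound.* Let $(a,c)$ solve (9) at scale $2k+1$. Give agent $v$ a variable $x_{ve}\in[-1,1]$ for each incident edge. Take $F=0$ and

$$
r_e(x)=(x_{ue}+x_{ve})/\sqrt8,\qquad e=\{u,v\}.
$$

Then (A3) holds. The local set of a *passive* agent is the whole cube. An *active* agent has the additional local constraint

$$
\sum_{e\ni v}c_ex_{ve}\ge a_v.\tag{10}
$$

For an edge $e$, let $P^e$ be the problem whose active agents are exactly those in $U=\mathcal N_e(k)$. We first show that $P^e$ is feasible. Otherwise, separation gives $\pi\ge0$, supported on $U$, such that

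$$
\sum_v\pi_va_v>\max\sum_v\pi_v\sum_{e'\ni v}c_{e'}x_{ve'}=\sum_{e'=\{u,v\}}c_{e'}|\pi_u-\pi_v| .
$$

The maximum is over points of the cubes that satisfy all coupling constraints. Every nonempty level set $S_t=\{v:\pi_v>t\}$, $t\ge0$, lies in $U$ and hence belongs to $\mathcal S_{2k+1}$. Integrating $a(S_t)\le c(\partial S_t)$ over $t\ge0$ contradicts the strict inequality.

Now fix a $k$-round method. Let $\bar x_v$ be the expected output of $v$ when all agents within $k$ hops of it are active. This is its expected output in $P^e$ for every incident edge $e$. By convexity, $\bar x_v$ satisfies (10). Summing over $v$ gives

$$
\sum_{e=\{u,v\}}c_e(\bar x_{ue}+\bar x_{ve})\ge\sum_va_v=h_{\mathcal G}(2k+1).
$$

Since $\sum_ec_e=1$, some edge satisfies $\bar x_{ue}+\bar x_{ve}\ge h_{\mathcal G}(2k+1)$. On the feasible problem $P^e$, the method has $\mathbb E|r_e(x)|\ge h_{\mathcal G}(2k+1)/\sqrt8$. ∎

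Consequently, **a family of networks admits a size-independent certificate for every $\epsilon>0$ if and only if $\sup_{\mathcal G}h_{\mathcal G}(k)\to0$.**

For bounded degree, this condition is Yu's property A [20], holding uniformly over the family. In the formulation of [21], property A asks for probability measures $\nu_v$, supported within a bounded distance of $v$, such that $\|\nu_u-\nu_v\|_1$ is small on edges. Weights $y$ give such measures by placing mass $y_S$ at a fixed vertex of each $S\ni v$. Conversely, measures give weights by integrating the sets $\{v:\nu_v(w)>t\}$ over $t\ge0$ and summing over $w$.

On such a family, data gathering can be avoided. Replace each exact solution $x^S$ above by the output of Algorithm 1 on $P_S$. By Proposition 1, this adds at most $\epsilon$ to each violation and $\delta RM$ to the cost. The number of iterations, and the number of copies run by each agent, are bounded in terms of $\epsilon$, $\delta$, $k$ and the degree.

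We now show that a single copy of Algorithm 1 is minimax optimal over growth classes.

**Theorem 3.** *Let $V:[1,\infty)\to\mathbb R$ be nondecreasing, with $\ln V(s)/s$ nonincreasing. Let $k\ge1$ be an integer, and suppose that $V(s)\ge(200s)^2$ for $1\le s\le k$. There is a graph $\mathcal G$ of maximum degree three, with $V_e(s)\le V(s)$ for all edges $e$ and integers $s\ge1$, such that*

$$
\epsilon_{\mathcal G}(k)\ge\frac1{40}\min\Big\{1,\frac{\ln V(k)}k\Big\}.
$$

*Proof.* Put

$$
\beta=\log_2V(k),\qquad L=\lceil8k/\beta\rceil,\qquad g=\max\{3,\lceil(4k+4)/L\rceil\}.
$$

Since $\beta>8$, we have $L\le k$ and $g\le\beta/2+5$.

By the Erdős–Sachs theorem [22], for every $g\ge3$ there is a connected cubic graph of girth at least $g$ with $n\le2^{g+1}$ vertices. Here $n\le64\sqrt{V(k)}$. Replace each of its edges by a path of length $L$ to obtain $\mathcal G$.

*Growth.* The total number of vertices and edges of $\mathcal G$ is at most

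$$
3nL\le192k\sqrt{V(k)}\le V(k).
$$

This proves the growth bound for $s\ge k$.

Let $s\le k$. A nonbacktracking path of length $t$ leaving an endpoint of $e$ branches at most $\lceil t/L\rceil$ times. Thus at most $2\cdot2^{\lceil t/L\rceil}$ vertices are at distance $t$ from $e$. Summing over $0\le t\le s$, and counting at most $3/2$ edges per vertex, gives $V_e(s)\le20s\,2^{s/L}$. Moreover,

$$
\frac sL\le\frac{s\beta}{8k}\le\frac18\log_2V(s).
$$

Hence $V_e(s)\le V(s)^{1/2}V(s)^{1/8}\le V(s)$.

*Accuracy.* The girth of $\mathcal G$ is at least $4k+4$. Each $S\in\mathcal S_{2k+1}$ lies in a ball of radius $2k+1$, so it induces a forest. It follows that

$$
|\partial S|\ge\sum_{v\in S}(\deg v-2).
$$

The graph has $m=3nL/2$ edges. The choice $c_e=1/m$ and $a_v=(\deg v-2)/m$ is therefore feasible in (9), with value $2/(3L)$. Theorem 2 gives $\epsilon_{\mathcal G}(k)\ge1/(3\sqrt2L)$. The claim follows from $L\le9\max\{1,k/\beta\}$ and $27\sqrt2<40$. ∎

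For the same class of networks, take $\tau=1/2$ and $\rho_0=R$. Theorem 1 and (4) give a violation of $O(\min\{1,\ln V(k)/k\})$, because $\ln k\le\ln V(k)$. The bounds match up to an absolute constant. As $\epsilon\to0$, the minimax numbers of rounds are as follows.

| Networks with pairwise couplings | Rounds for violation $\epsilon$ |
|---|---|
| $V(s)=(200s)^d$, fixed $d\ge2$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |
| $V(s)=(200s)^2\exp(s^\alpha)$, fixed $0<\alpha<1$ | $\Theta(\epsilon^{-1/(1-\alpha)})$ |
| $N+M\le n$, with $n\ge\epsilon^{-3}$ | $\Theta(\epsilon^{-1}\log n)$ |

In particular, no distributed method can remove the logarithm in (7) over the whole class of networks of polynomial growth.

### D. A Closed-Loop Certificate

Return to (3). Suppose that (A1) holds uniformly in $(i,t)$, that the stage costs are $G$-Lipschitz, and that (A3) holds after every block is divided by $D$. Call an infinite trajectory *admissible* if it satisfies (3), and assume that one exists.

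Suppose also that a stabilizing feedback $K$ with gain $\Gamma$ is available. By this we mean that every solution of $\zeta^{t+1}=(\Phi+\Psi K)\zeta^t+\omega^t$, $\zeta^0=0$, satisfies

$$
\sup_{i,t}\|(\zeta_i^t,(K\zeta^t)_i)\|\le\Gamma\sup_{i,t}\|\omega_i^t\| .
$$

The construction below combines Proposition 1 with tube feedback [23] and with pipelining of iterations along the horizon, as in [24].

**Proposition 3.** *Choose $k$, $\tau$ and $\rho_0$ as in Proposition 1. There is a controller with a preview of $2k$ stages that, after at most $2k$ start-up rounds, uses one round of ADAL messages per sampling instant in addition to evaluating $K$. Its closed-loop trajectory satisfies*

$$
\operatorname{dist}(z_i^t,\mathcal Z_i^t)\le\Gamma D\epsilon\qquad\text{for all }i,t,
$$

*and, for every admissible trajectory $\bar z$,*

$$
\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\big(\ell_i^t(z_i^t)-\ell_i^t(\bar z_i^t)\big)\le\delta R+G\Gamma D\epsilon .
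$$

*Proof.* Apply Algorithm 1 to the infinite problem. By Lemma 4, each iterate coincides with that of a finite, feasible restriction. The output $\tilde z=(\tilde\xi,\tilde u)$ therefore lies in the local sets and violates each equation in (3) by at most $D\epsilon$.

Compute iterate $p\in\{0,\dots,k-1\}$ of stage $t$ at sampling instant $t-2(k-1-p)$. This computation needs only earlier iterates of stages $t-1,t,t+1$. All of these were computed at least one instant before. Thus each subsystem solves at most $k$ independent stage problems per instant and exchanges the results once. The preview supplies the data and initial points, and negative instants form the start-up phase. The output for stage $t$ is ready at instant $t$.

Apply $u^t=\tilde u^t+K(\xi^t-\tilde\xi^t)$. The error $\zeta=\xi-\tilde\xi$ starts at zero and is driven by the residuals of the plan. Hence $\|z_i^t-\tilde z_i^t\|\le\Gamma D\epsilon$.

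For the cost, restrict the problem to stages $0,\dots,T+k-1$. By Lemma 4, this does not change the output at stages $t<T$. Apply Lemma 2 with the comparison point $\bar z$, and bound the last $k$ stages using (A1). This gives

$$
\sum_{t<T}\sum_i\big(\ell_i^t(\tilde z_i^t)-\ell_i^t(\bar z_i^t)\big)\le\delta RN(T+k)+RNk .
$$

Divide by $NT$ and use the Lipschitz bound. ∎

If the sets $\mathcal Z_i^t$ are hard constraints tightened by $\Gamma D\epsilon$, the hard constraints hold at all times. The comparison is then with trajectories of the tightened problem. No terminal set, terminal cost or strong convexity is used.

## V. Conclusions

One local penalty rule gives ADAL an explicit certificate for every coupling constraint, with no information about optimal multipliers. The certificate depends on the network only through $q$ and the size of neighborhoods. For pairwise couplings, its order cannot be improved over the growth classes of Theorem 3, and Theorem 2 identifies the families on which a size-independent certificate is possible at all.

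The cost guarantee is one-sided, and the analysis assumes exact local solves. We do not claim that the dependence on $q$ or on $\delta$ is optimal. On a particular known graph, data gathering can take fewer rounds than (6). Whether short messages can match Theorem 2 on every individual graph remains open.

## Appendix

### A. Proof of Lemma 1

Put $\Delta_{ji}=A_{ji}(\hat x_i^k-x_i^k)$ and $w_{ji}=A_{ji}(x_i-x_i^k)$. At $\hat x_i^k$, the gradient of the $j$-th term of Step 1 with respect to $A_{ji}x_i$ is

$$
\lambda_j^k+\rho_j^k\big(r_j(x^k)+\Delta_{ji}\big)=\mu_j^k+\tau\rho_j^kr_j(x^k)+\rho_j^k\Delta_{ji}.
$$

The optimality condition of the local problem and the convexity of $f_i$ give

$$
f_i(\hat x_i^k)-f_i(x_i)\le\sum_{j:\,i\in\mathcal I_j}\big\langle\mu_j^k+\tau\rho_j^kr_j(x^k)+\rho_j^k\Delta_{ji},\ w_{ji}-\Delta_{ji}\big\rangle .
$$

Sum over $i$ and group the terms by block. For a fixed block, abbreviate

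$$
\mu=\mu_j^k,\quad\rho=\rho_j^k,\quad r=r_j(x^k),\quad\hat r=r_j(\hat x^k),\quad E=\sum_{i\in\mathcal I_j}\|\Delta_{ji}\|^2 .
$$

Then $F(\hat x^k)-F(x)\le\sum_jT_j$, where

$$
T_j=\langle\mu+\tau\rho r,\ r_j(x)-\hat r\rangle+\rho\sum_{i\in\mathcal I_j}\langle\Delta_{ji},w_{ji}\rangle-\rho E .
$$

Steps 2 and 3 give the identities

$$
\begin{aligned}
2\tau\sum_{i\in\mathcal I_j}\langle\Delta_{ji},w_{ji}\rangle&=Q_j^k(x)-Q_j^{k+1}(x)+\tau^2E,\\
-2\tau\langle\mu,\hat r\rangle&=\frac{\|\mu\|^2-\|\mu_j^{k+1}\|^2}{\rho}+\tau^2\rho\|\hat r\|^2 .
\end{aligned}
$$

After substitution, $2\tau T_j$ equals the contribution of block $j$ to the right-hand side of the lemma, plus

$$
\tau\rho\big[\tau\|\hat r-r\|^2-\tau\|r\|^2-(2-\tau)E\big].
$$

By (2), $\|\hat r-r\|^2\le qE$. The bracket is therefore at most $(\tau q+\tau-2)E$, which is nonpositive because $\tau\le1/q\le1$. ∎
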